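\documentclass[10pt,twoside,a4paper]{amsart}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{One Saturating Edge Identifies a Lyapunov Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

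\keywords{Cross-sectional data, hidden variables, identifiability, Lyapunov equation, stationary diffusions, treks}
\subjclass{62H22, 60J60, 62R01, 93B30}

\begin{abstract}
The steady state of a linear diffusion is Gaussian, and it reveals the drift and volatility matrices only through the solution of the Lyapunov equation. We show that this ambiguity disappears when a bounded sigmoid term is added to a single edge. Under an explicit rank condition, and barring one resonant spectrum, the steady-state distribution then determines the drift matrix, the volatility matrix and the nonlinear terms up to the unit of time. The graph is unknown and may be complete, the noise may be correlated, and the number, location and shape of the nonlinear terms are unknown. We give a criterion in terms of treks that is necessary and sufficient for generic identifiability. We also allow hidden variables. Generically, the steady-state distribution of just three coordinates determines the minimal dimension of the system, and it determines the drift matrix up to the unit of time and a change of the hidden coordinates.
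\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a stable $d \times d$ matrix, let $C$ be positive definite, and let $f : \R^d \to \R^d$ be bounded. We consider the stochastic differential equation
\begin{equation} \label{eq:SDE}
\dd X_t = \big(M X_t + f(X_t)\big) \dd t + C^{1/2} \dd W_t
\end{equation}
with \emph{drift matrix} $M$ and \emph{volatility matrix} $C$. Cross-sectional data give access only to its steady-state distribution, and we ask how much of $(M, C, f)$ this distribution determines. Multiplying the triple by $r > 0$ merely changes the unit of time, so a common factor is always lost.

For $f = 0$ the steady state is $\mathcal{N}(0, \Sigma)$, where $\Sigma$ solves the Lyapunov equation
\begin{equation} \label{eq:Lyapunov}
M \Sigma + \Sigma M^T + C = 0.
\end{equation}
This is the Lyapunov model of \citet{varando2020}, and the trek rule of \citet{hansen2024} expands $\Sigma$ in the entries of $M$ and $C$. Without further knowledge there is no way back from $\Sigma$, since the pairs $(M, C)$ with a given $\Sigma$ form a family of dimension $d^2$.

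Our main result, Theorem \ref{thm:main}, says that a single sigmoid term in $f$, however small, typically reduces this family to one ray. No sparsity of $M$ or $C$ is needed. Theorem \ref{thm:trek} characterizes in terms of treks where such terms must sit for generic identifiability. Theorem \ref{thm:hidden} treats hidden variables. It shows that a cross-section of three coordinates generically determines the minimal dimension $d$, and $M$ up to scale and similarity. Apart from the scale, this is what realization theory \citep{kalman1963} recovers from time-resolved measurements.

Earlier positive results rely on knowledge of the graph or of the noise. For $f = 0$ and known $C$, \citet{dettling2023} showed that $M$ is identifiable on a known graph without 2-cycles, and \citet{amendola2025} determined which acyclic graphs can be told apart. \citet{garcez2026} admit certain 2-cycles, and hidden variables in the presence of instruments, when the graph and $C$ are known. \citet{salehkaleybar2026} uses interventions. The closest result to ours is by \citet{recke2026}. They prove generic identifiability of $M$ up to scale on any connected graph when all coordinates are observed and driven by non-Gaussian L\'evy noise with diagonal cumulants. Nonlinear drifts were proposed as causal models by \citet{lorch2024}. \citet{schwank2026a, schwank2026b} identify very general nonlinear drifts when the volatility and the graph are known, the graph being acyclic or, under a concavity condition, free of 2-cycles. We assume more than they do about the form of the drift, but we need to know neither the graph nor the volatility. That nonlinearity can break the symmetries of a linear Gaussian model is familiar from additive noise models \citep{hoyer2009}.

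The mechanism is as follows. The process reaches a distant point along an almost deterministic path, which is given by the lagged covariances of the linear model. Along this path each sigmoid term acts as a switch, and the switching times leave a trace in the tail of the steady state. Section \ref{sec:tail} computes this trace, and Sections \ref{sec:full} and \ref{sec:hidden} invert it.

\subsection{Saturating models}

\begin{definition} \label{dfn:model}
A function $f : \R^d \to \R^d$ is \emph{saturating} if
\[
f(x) = \sum_{k=1}^m f_k(w_k^T x),
\]
where $w_1, \ldots, w_m \in \R^d$ are non-zero and pairwise non-parallel, and each $f_k : \R \to \R^d$ is Lipschitz with finite limits at $\pm \infty$. We then call $(M, C, f)$ a \emph{saturating model}. The $k$-th term is a \emph{unit}, and its \emph{amplitude} is
\[
b_k = \tfrac12 \big(f_k(\infty) - f_k(-\infty)\big).
\]
The model is \emph{identifiable} if every saturating model on $\R^d$ with the same steady-state distribution equals $(rM, rC, rf)$ for some $r > 0$.
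\end{definition}

Saturating functions form a linear space, which contains all sigmoid networks with one hidden layer. The competing model in the definition may have any number of units, of any direction and shape. Its quantities will carry a tilde.

Throughout, $\Sigma$ is the solution of \eqref{eq:Lyapunov}, which need not be the covariance matrix of $X_t$. We put $b_0 = \frac12 \sum_k (f_k(\infty) + f_k(-\infty))$ and
\[
\sigma_k = \Sigma w_k, \qquad \gamma_k(t) = e^{tM} \sigma_k, \qquad \beta_k(t) = e^{tM} b_k .
\]
The vectors $\sigma_k$ are non-zero and pairwise non-parallel. The letters $K$ and $c$ denote positive constants that may change from line to line.

The drift in \eqref{eq:SDE} is Lipschitz, the noise is non-degenerate, and $x^T \Sigma^{-1} x$ is a Lyapunov function. Hence there is a unique steady-state distribution, it has a positive density, and the law of $X_t$ converges to it in total variation, uniformly for initial values in compact sets \citep{meyn1993, khasminskii2012}. We let $(X_t)_{t \in \R}$ be a stationary solution. Variation of constants gives $X_t = Z_t + Y_t$ with
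\begin{equation} \label{eq:decomp}
Z_t = \int_{-\infty}^t e^{(t-u)M} C^{1/2} \dd W_u, \qquad
Y_t = \int_0^\infty e^{uM} f(X_{t-u}) \dd u .
\end{equation}
The process $Y$ is bounded by a constant. The process $Z$ is the stationary Gaussian solution for $f = 0$, and $\gamma_k(t) = \mathrm{Cov}(Z_0, w_k^T Z_{-t})$ for $t \geq 0$.

\subsection{Graphs}
We use the conventions of \citet{hansen2024}. A mixed graph $\cG$ on $[d] = \{1, \ldots, d\}$ has directed and blunt edges, and here it always contains all self-loops of both kinds. The pair $(M, C)$ is \emph{compatible} with $\cG$ if $m_{ij} = 0$ unless $j \to i$, and $c_{ij} = 0$ unless $i$ and $j$ share a blunt edge. Each node counts as its own ancestor. Two nodes $i$ and $j$ are joined by a \emph{trek} if an ancestor of $i$ and an ancestor of $j$ share a blunt edge, possibly a self-loop. By the trek rule, $\Sigma_{ij} = 0$ when there is no such trek.

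\begin{definition}
Let $\emptyset \neq J \subseteq [d]$. A saturating function consists of \emph{saturating edges of $\cG$ out of $J$} if $f(x) = \sum_{j \in J} f_j(x_j)$, each amplitude $b_j$ is non-zero, and the $i$-th coordinate of $f_j$ vanishes unless $i \neq j$ and $j \to i$.
\end{definition}

\begin{ex} \label{ex:rotation}
Let
\[
M = \begin{pmatrix} -1 & a \\ -a & -1 \end{pmatrix}, \qquad C = 2I, \qquad
f(x) = \begin{pmatrix} 0 \\ \varepsilon \tanh(x_1) \end{pmatrix}.
\]
For $\varepsilon = 0$ the steady state is $\mathcal{N}(0, I)$ whatever the value of $a$, so the feedback loop is invisible. We will see that the model is identifiable for all $a \neq 0$ and $\varepsilon \neq 0$.
\end{ex}

\section{Tails and the tail rule} \label{sec:tail}

Fix $\theta \in \R^d$. For $s > 0$ let $Q_s$ be the probability measure with density $\exp(s \theta^T Z_0 - s^2 \theta^T \Sigma \theta / 2)$, and write $\E_s$ for its expectation. By the Cameron--Martin formula, the process
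\[
\bar Z_t = Z_t - s \, \mathrm{Cov}(Z_t, \theta^T Z_0)
\]
has under $Q_s$ the law that $Z$ has under the original measure. We have
\begin{equation} \label{eq:shift}
w_k^T X_{-t} = s \, \theta^T \gamma_k(t) + w_k^T (\bar Z_{-t} + Y_{-t}), \qquad t \geq 0.
\end{equation}
The next result is an instance of the large deviation principle that a rare event is realized along its most likely path \citep{freidlin2012}.

\begin{proposition}[Tail rule] \label{prop:tail}
Suppose that none of the functions $t \mapsto \theta^T \gamma_k(t)$ vanishes identically. Then, as $s \to \infty$,
\begin{equation} \label{eq:tail}
\log \E\, e^{s \theta^T X_0} = \frac{s^2}{2} \theta^T \Sigma \theta + s \big( H(\theta) - \theta^T M^{-1} b_0 \big) + o(s),
\end{equation}
where
\[
H(\theta) = \sum_{k=1}^m \int_0^\infty \theta^T \beta_k(t) \, \sign\big(\theta^T \gamma_k(t)\big) \dd t .
\]
\end{proposition}

\begin{proof}
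The left-hand side of \eqref{eq:tail} equals $s^2 \theta^T \Sigma \theta/2 + \log \E_s e^{s \theta^T Y_0}$, and
\[
\theta^T Y_0 = \sum_k \int_0^\infty \theta^T e^{tM} f_k(w_k^T X_{-t}) \dd t .
\]
Replacing $f_k(w_k^T X_{-t})$ by $f_k(\pm\infty)$, with the sign of $\theta^T \gamma_k(t)$, turns this expression into $y = H(\theta) - \theta^T M^{-1} b_0$.

Let $\varepsilon > 0$ and choose $t_0$ with $\int_{t_0}^\infty \|e^{tM}\| \dd t \leq \varepsilon$. The analytic functions $\theta^T \gamma_k$ have finitely many zeros in $[0, t_0]$. Hence there is a $\delta > 0$ such that $\min_k |\theta^T \gamma_k(t)| \geq 2 \delta$ on $[0, t_0]$ outside a set of measure at most $\varepsilon$. Consider the event that $|w_k^T \bar Z_{-t}| \leq \delta s$ for all $k$ and $t \in [0, t_0]$. On this event, \eqref{eq:shift} shows that $|\theta^T Y_0 - y| \leq K \varepsilon$ for large $s$, with $K$ independent of $\varepsilon$. By Fernique's theorem, the complement has $Q_s$-probability $O(e^{-cs^2})$. Since $Y_0$ is bounded,
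\[
\limsup_{s \to \infty} \big| s^{-1} \log \E_s e^{s \theta^T Y_0} - y \big| \leq K \varepsilon . \qedhere
\]
\end{proof}

To invert the tail rule we rewrite $H$ as a functional carried by the curves $\gamma_k$. Let $P$ be the $p \times d$ matrix that selects the first $p$ coordinates, which we think of as observed. We call the model \emph{visible} if no $P \gamma_k$ vanishes identically. This is automatic for $p = d$.

Let $\cH$ be the space of smooth functions $g$ on $\R^p \setminus \{0\}$ with $g(qx) = |q| g(x)$ for all $q \neq 0$. Such a function has a bounded gradient, and
\begin{equation} \label{eq:euler}
\nabla g(qx) = \sign(q) \nabla g(x), \qquad x^T \nabla g(x) = g(x), \qquad \nabla^2 g(x) x = 0 .
\end{equation}
We write $[x]$ for the line through $x$, and we regard the support of $g$ as a subset of the projective space $\R\mathbb{P}^{p-1}$.

\begin{definition}
The \emph{tail functional} of a visible model is
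\[
T(g) = \sum_{k=1}^m \int_0^\infty \big(P \beta_k(t)\big)^T \nabla g\big(P \gamma_k(t)\big) \dd t, \qquad g \in \cH .
\]
\end{definition}

\begin{corollary} \label{cor:T}
Within the class of visible saturating models, the law of $P X_0$ determines $P \Sigma P^T$, $P M^{-1} b_0$ and $T$.
\end{corollary}

\begin{proof}
The tail rule applies to $\theta = P^T \eta$ for almost all $\eta \in \R^p$. As $H$ is even, the law determines $P \Sigma P^T$, $P M^{-1} b_0$ and, almost everywhere, $H(P^T \eta)$.

What remains is a version of the injectivity of the cosine transform \citep[Section 3.5]{schneider2014}. Let $A$ be positive definite, $\eta \sim \mathcal{N}(0, A)$ and $g_A(x) = (x^T A x)^{1/2}$. Then $\E[\eta \sign(\eta^T x)] = \sqrt{2/\pi}\, \nabla g_A(x)$ for $x \neq 0$, so $\E H(P^T \eta) = \sqrt{2/\pi}\, T(g_A)$. Now identify functions in $\cH$ with their restrictions to the unit sphere, so that $T$ is continuous in the $C^1$-norm. For $A = I + \varepsilon a a^T$ the restriction of $g_A$ is $(1 + \varepsilon (a^T x)^2)^{1/2}$. Expanding in $\varepsilon$ determines $T$ on all powers $(a^T x)^{2n}$. These span the even polynomials, which are $C^1$-dense among the smooth even functions on the sphere.
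\end{proof}

\section{Fully observed models} \label{sec:full}

In this section $p = d$. For a $d \times d$ matrix $A$ define an operator on $\cH$ by $D_A g(x) = (Ax)^T \nabla g(x)$. For any vectors $\beta$ and $\gamma \neq 0$,
\begin{equation} \label{eq:DA}
\beta^T \nabla (D_A g)(\gamma) = (A \beta)^T \nabla g(\gamma) + \beta^T \nabla^2 g(\gamma) A \gamma .
\end{equation}
With $A = M$, $\beta = \beta_k(t)$ and $\gamma = \gamma_k(t)$, the right-hand side is the time derivative of $\beta_k^T \nabla g(\gamma_k)$. Therefore
\begin{equation} \label{eq:linear}
T(D_M g) + \sum_{k=1}^m b_k^T \nabla g(\sigma_k) = 0, \qquad g \in \cH .
\end{equation}
Like the Lyapunov equation, this is linear in $M$ with coefficients determined by the steady state. Unlike $C$, its unknown second term can be removed, by taking $g$ to vanish near finitely many lines.

\subsection{A rank condition}
Let
\[
V_k = \spn(\sigma_k, M \sigma_k, \ldots, M^{d-1} \sigma_k)
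\]
be the smallest $M$-invariant subspace containing $\sigma_k$. We call a linear map on an $n$-dimensional space \emph{resonant} if its eigenvalues are $-\delta, -2\delta, \ldots, -n\delta$ for some $\delta > 0$.

\begin{proposition} \label{prop:linear}
Suppose that unit $k$ of a saturating model satisfies:
\begin{enumerate}
\item[(a)] $b_k$ is not a multiple of $M \sigma_k$;
\item[(b)] $b_l \in V_k$ for every unit $l$ with $\sigma_l \in V_k$;
\item[(c)] the restriction of $M$ to $V_k$ is not resonant.
\end{enumerate}
If the saturating model $(\tilde M, \tilde C, \tilde f)$ has the same steady-state distribution, then there is an $r > 0$ such that $\tilde M x = r M x$ for all $x \in V_k$.
\end{proposition}

\begin{proposition} \label{prop:nonlinear}
Let $d \geq 2$. If the saturating models $(M, C, f)$ and $(M, C, \tilde f)$ have the same steady-state distribution, then $f = \tilde f$.
\end{proposition}

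We prove these propositions in Sections \ref{sec:prooflinear} and \ref{sec:proofnonlinear}.

\begin{theorem} \label{thm:main}
Let $(M, C, f)$ be a saturating model with $M$ not resonant. Suppose that for some unit $k$ the amplitude $b_k$ is not a multiple of $M \Sigma w_k$, and
\begin{equation} \label{eq:rank}
\operatorname{rank} \big( \Sigma w_k, \ M \Sigma w_k, \ \ldots, \ M^{d-1} \Sigma w_k \big) = d .
\end{equation}
Then the model is identifiable.
\end{theorem}

\begin{proof}
The hypotheses force $d \geq 2$. Let $(\tilde M, \tilde C, \tilde f)$ have the same steady state. Proposition \ref{prop:linear} gives $\tilde M = rM$. Corollary \ref{cor:T} gives $\tilde \Sigma = \Sigma$, so $\tilde C = rC$ by \eqref{eq:Lyapunov}. Now apply Proposition \ref{prop:nonlinear} to $f$ and $\tilde f / r$.
\end{proof}

By \eqref{eq:Lyapunov}, $w^T M \Sigma w = - w^T C w / 2 \neq 0$ for $w \neq 0$. The condition on the amplitude therefore holds whenever $b_k \neq 0$ and $w_k^T b_k = 0$. In particular, it holds for saturating edges.

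\begin{ex}
In Example \ref{ex:rotation} we have $\Sigma w_1 = e_1$, and \eqref{eq:rank} holds for $a \neq 0$. Next consider the path model of \citet{hansen2024}, where $d \geq 2$, $m_{ii} = -1$, $m_{(i+1)i} = \zeta \neq 0$ and all other entries of $M$ vanish. We allow any positive definite $C$, and we add a saturating term to the edge $1 \to 2$. The matrix $M$ is a single Jordan block, so it is not resonant, and \eqref{eq:rank} holds because $\Sigma_{11} \neq 0$. The one nonlinear edge thus identifies the entire path and all of $C$.
\end{ex}

\begin{ex}
The condition on the amplitude cannot be dropped. Let $\Phi'$ be a smooth scalar sigmoid, let $f(x) = - M \Sigma w\, \Phi'(w^T x)$, and let
\[
\pi(x) \propto \exp\big(- x^T \Sigma^{-1} x / 2 + \Phi(w^T x)\big).
\]
The drift equals $- M \Sigma \nabla \log \pi$, and the symmetric part of $-M\Sigma$ is $C/2$. Hence $\pi$ solves the stationary Fokker--Planck equation for every pair $(M, C)$ with the given $\Sigma$.
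\end{ex}

Although the proof uses the tails, a parametric model can be fitted from ordinary moments.

\begin{corollary} \label{cor:moments}
Let $(M, C, f)$ be identifiable, with $f$ in a finite-dimensional linear space $\mathcal{F}$ of saturating functions. There are finitely many $\varphi \in C_c^\infty(\R^d)$ such that the linear equations
\begin{equation} \label{eq:moments}
\E \Big[ \big(A X_0 + h(X_0)\big)^T \nabla \varphi(X_0) + \tfrac12 \tr\big(B \nabla^2 \varphi(X_0)\big) \Big] = 0
\end{equation}
in $A \in \R^{d \times d}$, $B = B^T$ and $h \in \mathcal{F}$ are solved only by the multiples of $(M, C, f)$.
\end{corollary}

\begin{proof}
Suppose that $(A, B, h)$ satisfies \eqref{eq:moments} for all $\varphi$. For small $\varepsilon$, the triple $(M, C, f) + \varepsilon (A, B, h)$ is a saturating model, and by Echeverr\'ia's theorem \citep[Theorem 4.9.17]{ethier1986} its steady state is the law of $X_0$. So $(A, B, h)$ is a multiple of $(M, C, f)$. In finite dimension, finitely many of the equations have the same solutions as all of them.
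\end{proof}

Given $n$ independent observations, we can replace the expectations by averages and take the smallest right singular vector, as \citet{recke2026} do for their cumulant equations. This estimates the line through $(M, C, f)$ at the rate $n^{-1/2}$.

\subsection{A trek criterion}
Let $N_j$ be the set of nodes joined to $j$ by a trek in $\cG$. For $J \subseteq [d]$ let $\cG_J$ be the undirected graph on $[d]$ in which each $j \in J$ is linked to all nodes of $N_j$.

\begin{theorem} \label{thm:trek}
Let $f$ consist of saturating edges of $\cG$ out of $J$, and consider the models $(M, C, f)$ with $(M, C)$ compatible with $\cG$.
\begin{enumerate}
\item[(i)] If $\cG_J$ is connected, the model is identifiable for all $(M, C)$ outside a proper algebraic subset, which depends only on $\cG$ and $J$.
\item[(ii)] If $\cG_J$ is not connected, the model is identifiable for no $(M, C)$.
\end{enumerate}
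In particular, a single saturating edge $j \to i$ gives generic identifiability if and only if $j$ is joined by a trek to every node.
\end{theorem}

The graph describes the true model only. As in Definition \ref{dfn:model}, competing models need not be compatible with it. Part (i) rests on a structural controllability argument in the spirit of \citet{lin1974}, with the difference that the vector $\Sigma e_j$ itself depends on $M$.

\begin{proof}
For $L \subseteq [d]$ let $\R^L$ be the span of the $e_i$ with $i \in L$. The set $N_j$ contains $j$ and the children of each of its nodes, so $\R^{N_j}$ is $M$-invariant and contains the values of $f_j$. It contains $\Sigma e_j$ by the trek rule, whence $V_j \subseteq \R^{N_j}$.

(i) Fix $j \in J$. We claim that $V_j = \R^{N_j}$ generically. As $\Sigma$ is rational in $(M, C)$, one example suffices. We first delete directed edges to make the graph acyclic, apart from self-loops, without changing $N_j$. For each proper ancestor of $j$, keep the first edge of a shortest directed path to $j$. Let $L$ be the set of nodes sharing a blunt edge with an ancestor of $j$. For each node in $N_j \setminus L$, keep the last edge of a shortest directed path from $L$.

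Give the kept edges positive weights, and let $C$ be positive on all blunt edges. Put $m_{ii} = -a_i$, where the $a_i > 0$ decrease strictly along a topological order. The left eigenvector $\ell$ of $M$ for $-a_i$ with $\ell_i = 1$ satisfies
\[
(a_l - a_i) \ell_l = \sum_{k \neq l} \ell_k m_{kl},
\]
so it is positive on the ancestors of $i$ and zero elsewhere. Multiplying \eqref{eq:Lyapunov} from the left by $\ell^T$ gives
\[
\ell^T \Sigma e_j = \sum_{l, k} \ell_l \, c_{lk} \, \big((a_i I - M)^{-1}\big)_{jk} .
\]
The last factor is non-negative, and it is positive if $k$ is an ancestor of $j$. So the sum is positive for $i \in N_j$. Since $\ell^T \gamma_j(t) = e^{-a_i t} \ell^T \Sigma e_j$ and the $a_i$ are distinct, $\dim V_j \geq |N_j|$. This proves the claim.

Resonance of the restriction $M_j$ of $M$ to $\R^{N_j}$ prescribes the ratio $\tr(M_j^2) / (\tr M_j)^2$. As $|N_j| \geq 2$, this algebraic condition fails for $M = -I$. If $\Sigma e_l \in \R^{N_j}$, then $l \in N_j$ and thus $b_l \in \R^{N_j}$. So Proposition \ref{prop:linear} generically applies to all $j \in J$, and $\tilde M = r_j M$ on $\R^{N_j}$ for any competing model. If $N_j$ and $N_l$ intersect, then $r_j = r_l$, since $M$ has no zero column. As $\cG_J$ is connected, $\tilde M = rM$, and we finish as in Theorem \ref{thm:main}.

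(ii) Fix a component $L_0$ of $\cG_J$. Put $r_{L_0} = 1 + \varepsilon$, and $r_L = 1$ for the other components $L$. For $j \in L$, multiply the $j$-th column of $M$ by $r_L$, and also $f_j$ if $j \in J$. This defines $\tilde M$ and $\tilde f$. Put $\tilde C = - \tilde M \Sigma - \Sigma \tilde M^T$. For small $\varepsilon > 0$ we obtain a saturating model with $\tilde \Sigma = \Sigma$, and $\tilde M$ is not proportional to $M$.

If $j \in J \cap L$, then $\R^L$ is $M$-invariant and contains $\Sigma e_j$ and the values of $f_j$. Hence $e^{t \tilde M / r_L} \Sigma e_j = e^{tM} \Sigma e_j \in \R^L$. Comparing covariances, we see that the Gaussian families
\[
\big(Z_0, \ (Z^j_{t})_{t \leq 0, \, j \in J}\big) \quad \text{and} \quad
\big(\tilde Z_0, \ (\tilde Z^j_{t / r_{L(j)}})_{t \leq 0, \, j \in J}\big)
\]
have the same law. Here $Z^j$ is the $j$-th coordinate of $Z$, and $L(j)$ is the component of $j$.

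For each component $L$ that meets $J$, let $y^L(t) \in \R^L$ solve
\[
\frac{\dd}{\dd t} y^L = M y^L + \sum_{j \in J \cap L} f_j(Z^j_t + y^L_j), \qquad y^L(-t_0) = 0 .
\]
Define $\tilde y^L$ in the same way from the second model, starting at time $-t_0 / r_L$. A time change shows that $Z_0 + \sum_L y^L(0)$ and $\tilde Z_0 + \sum_L \tilde y^L(0)$ are the same functional of the two Gaussian families, so they have the same law. From time $-t_0/(1+\varepsilon)$ onwards, $Z + \sum_L y^L$ and $\tilde Z + \sum_L \tilde y^L$ solve the respective equations \eqref{eq:SDE}, with initial laws that are tight as $t_0$ varies. Letting $t_0 \to \infty$ shows that the two steady states agree.
\end{proof}

\subsection{Proof of Proposition \ref{prop:linear}} \label{sec:prooflinear}
We will show that $\tilde M$ is an infinitesimal projective symmetry of the curve $[\gamma_k]$ that also respects the weight $\beta_k$. Curves with such symmetries go back to \citet{klein1871}, but the argument below is self-contained.

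Write $\sigma$, $\gamma$ and $V$ for $\sigma_k$, $\gamma_k$ and $V_k$, and put $n = \dim V$. By (a) and (b), $n \geq 2$, so $\gamma(t)$ and $\gamma'(t) = M \gamma(t)$ are linearly independent for all $t$. Let $F$ be the finite set of all points $[\sigma_l]$ and $[\tilde \sigma_l]$. Define
\[
\mathfrak{g} = \{ A \in \R^{d \times d} : T(D_A g) = 0 \text{ for all } g \in \cH \text{ vanishing near } F \} .
\]
By Corollary \ref{cor:T} and \eqref{eq:linear}, this linear space contains both $M$ and $\tilde M$. It is closed under commutators, since $D_A$ does not enlarge supports and $D_A D_B - D_B D_A = D_{BA - AB}$.

The flow $[x] \mapsto [e^{tM} x]$ has non-zero velocity at $[\sigma]$. Choose a flow box around this point, that is, smooth coordinates $(t, z) \in (-a, a) \times \mathbb{B}$ in which the flow is translation in $t$ and $[\gamma(t)] = (t, 0)$. Here $\mathbb{B}$ is a ball in $\R^{d-2}$, and a single point if $d = 2$. We take the box so small that it contains no point of $F$ other than $[\sigma]$. The curves may enter the box infinitely often, and the first lemma isolates the central passage.

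\begin{lemma} \label{lem:local}
For $\cI = (-a, 0)$ or for $\cI = (0, a)$ there is a $b \in V$, not a multiple of $M \sigma$, such that, with $\beta(t) = e^{tM} b$,
\begin{equation} \label{eq:local}
\int_{\cI} \beta(t)^T \nabla (D_A g)(\gamma(t)) \dd t = 0
\end{equation}
for all $A \in \mathfrak{g}$ and all $g \in \cH$ with compact support in $\cI \times \mathbb{B}$.
\end{lemma}

\begin{proof}
Let $\cI$ be either interval. No curve $[\gamma_l]$ starts in $\cI \times \mathbb{B}$. The curves therefore meet this set in complete passages $\cI \times \{z_\nu\}$, traversed at times $\tau_\nu + \cI$. For each curve these time intervals are disjoint, so $O(N)$ passages have $\tau_\nu \leq N$. For $G \in \cH$ supported in $\cI \times \mathbb{B}$ we have $T(G) = \sum_\nu T_\nu(G)$, where the contribution of a passage satisfies $|T_\nu(G)| \leq K e^{-c \tau_\nu} \sup |\nabla G|$.

The interval $[1/N, 2/N]$ has a closed subinterval of length $c/N^2$ that avoids all $|z_\nu|$ with $\tau_\nu \leq N$. Let $\chi_N$ be a smooth function of $|z|$ that decreases from $1$ to $0$ across this subinterval, is constant on either side, and has first and second derivatives of order $O(N^4)$. It is locally constant near those $z_\nu$, so
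\[
0 = T\big(D_A(\chi_N g)\big) = \sum_{\tau_\nu \leq N} \chi_N(z_\nu) \, T_\nu(D_A g) + O(N^4 e^{-cN}).
\]
By dominated convergence, the sum of $T_\nu(D_A g)$ over the passages with $z_\nu = 0$ vanishes.

These passages correspond to the pairs $(l, \tau)$ with $\tau + \cI \subseteq (0, \infty)$ and $e^{\tau M} \sigma_l = q \sigma$ for some $q \neq 0$. By \eqref{eq:euler} we obtain \eqref{eq:local} with
\[
b = b_{\cI} = \sum_{(l, \tau)} \sign(q) \, e^{\tau M} b_l .
\]
In each term $\sigma_l \in V$, so $b_{\cI} \in V$ by (b). The sum runs over $\tau \geq 0$ for $\cI = (0, a)$ and over $\tau \geq a$ for $\cI = (-a, 0)$. By the choice of the box, the only pair with $0 \leq \tau < a$ is $(k, 0)$. The two vectors $b_{\cI}$ thus differ by $b_k$, and by (a) one of them is not a multiple of $M \sigma$.
\end{proof}

Fix $\cI$ and $b$ as in the lemma, and put $W = \spn(\sigma, M \sigma)$.

\begin{lemma} \label{lem:tangent}
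For each $A \in \mathfrak{g}$ there are smooth functions $\lambda$ and $\mu$ on $\cI$ with
\begin{equation} \label{eq:tangent}
A \gamma = \lambda \gamma' + \mu \gamma .
\end{equation}
If $b \in W$, then $\mu = \lambda'$. If $b \notin W$, then $A \beta - (\lambda \beta)' \in \spn(\gamma, \gamma')$ at every point of $\cI$.
\end{lemma}

\begin{proof}
We regard the coordinates $z_i$ as functions of $x$, homogeneous of degree zero. Their gradients at $\gamma(t)$ form a basis of the orthogonal complement of $\spn(\gamma(t), \gamma'(t))$. Let $g$ and $g_0$ range over the test functions of Lemma \ref{lem:local}. Then $g(\gamma(t))$ ranges over $C_c^\infty(\cI)$.

First suppose that $y : \cI \to \R^d$ is smooth and $\int_{\cI} y^T \nabla g(\gamma) \dd t = 0$ for all $g$. Taking $g = z_i g_0$ shows that $y = \nu \gamma' + \kappa \gamma$ for smooth functions $\nu$ and $\kappa$. With $G = g \circ \gamma$, the integral then equals $\int_{\cI} (\nu G' + \kappa G) \dd t$ by \eqref{eq:euler}. Hence
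\begin{equation} \label{eq:exact}
y = \nu \gamma' + \nu' \gamma .
\end{equation}

If $b \in W$, then $\beta = \kappa_0 \gamma + \kappa_1 \gamma'$ with constants $\kappa_0 \neq 0$ and $\kappa_1$. The second term contributes a total derivative to \eqref{eq:local}, and by \eqref{eq:euler} the first contributes $\kappa_0 \int_{\cI} (A \gamma)^T \nabla g(\gamma) \dd t$. So \eqref{eq:exact} holds for $y = A \gamma$.

If $b \notin W$, put $\xi_i = \beta^T \nabla z_i(\gamma)$ and $\eta_i = (A \gamma)^T \nabla z_i(\gamma)$. The vector $\xi$ never vanishes. Taking $g = z_i z_j g_0$ in \eqref{eq:local} and using \eqref{eq:DA} gives $\xi_i \eta_j + \xi_j \eta_i = 0$ for all $i$ and $j$. So $\eta = 0$, which is \eqref{eq:tangent}. By \eqref{eq:euler}, $\nabla^2 g(\gamma) A \gamma = \lambda \frac{\dd}{\dd t} \nabla g(\gamma)$. Integration by parts in \eqref{eq:local} now shows that \eqref{eq:exact} holds for $y = A \beta - (\lambda \beta)'$.
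\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
The vectors $\gamma(t)$, $t \in \cI$, span $V$. By \eqref{eq:tangent}, every $A \in \mathfrak{g}$ maps $V$ into itself, and its restriction to $V$ corresponds one-to-one to the pair $(\lambda, \mu)$. From now on all matrices are restricted to $V$ and all spaces are complexified. Let $\mathfrak{h}$ be the complex span of the restrictions of the elements of $\mathfrak{g}$. Lemma \ref{lem:tangent} extends to $\mathfrak{h}$ by linearity. It suffices to prove $\mathfrak{h} = \C M$, because the factor $r$ is then real, and positive by stability.

Consider the linear map $\partial A = AM - MA$ on $\mathfrak{h}$. Differentiating \eqref{eq:tangent} gives $(\partial A) \gamma = \lambda' \gamma' + \mu' \gamma$, so $\partial$ acts on the pairs $(\lambda, \mu)$ by differentiation. If $\partial A = 0$, then $A = \lambda M + \mu I$ with constant coefficients, and both cases of Lemma \ref{lem:tangent} give $\mu = 0$. Thus $\ker \partial = \C M$. Commutators have trace zero while $\tr M \neq 0$, so $\ker \partial^2 = \ker \partial$. It remains to rule out an eigenvalue $\delta \neq 0$ of $\partial$.

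Let $A \neq 0$ satisfy $AM = (M + \delta I) A$. Its pair is $e^{\delta t} (\lambda_0, \mu_0)$ with $(\lambda_0, \mu_0) \neq 0$, and letting $t \to 0$ in \eqref{eq:tangent} gives $A \sigma = (\lambda_0 M + \mu_0 I) \sigma$. With $\chi$ the characteristic polynomial of $M$ on $V$,
\[
0 = A \chi(M) \sigma = \chi(M + \delta I) (\lambda_0 M + \mu_0 I) \sigma .
\]
Since $\sigma$ generates $V$, the polynomial $\chi(x)$ divides $\chi(x + \delta)(\lambda_0 x + \mu_0)$. As $\chi$ is not periodic, $\lambda_0 \neq 0$, and we normalize to $\lambda_0 = 1$. Comparing the two leading coefficients gives
\[
\chi(x + \delta) (x + \mu_0) = \chi(x) (x + \mu_0 + n \delta) .
\]
The polynomial $\prod_{i=0}^{n-1} (x + \mu_0 + i \delta)$ satisfies the same relation. Its ratio to $\chi$ is a periodic rational function and hence constant. The eigenvalues of $M$ on $V$ are therefore
\begin{equation} \label{eq:AP}
-\mu_0, \ -\mu_0 - \delta, \ \ldots, \ -\mu_0 - (n-1) \delta .
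\end{equation}

We claim that $\mu_0 = \delta$. If $b \in W$, this is the relation $\mu = \lambda'$. If $b \notin W$, put $R = A - M - \delta I$. Letting $t \to 0$ in Lemma \ref{lem:tangent} gives $R b \in W$. Moreover, $R \sigma = (\mu_0 - \delta) \sigma$ and $R M \sigma = M R \sigma + \delta A \sigma$ lie in $W$. So $R$ maps a three-dimensional space into $W$, and it is singular. Now $A$ maps the eigenspace of $M$ for $x$ into that for $x - \delta$. Thus $R$ is triangular in an eigenbasis of $M$, with diagonal entries $-x - \delta$, and $-\delta$ occurs in \eqref{eq:AP}. It must be the first entry, since otherwise the preceding eigenvalue would be $0$. This proves the claim.

The eigenvalues are thus $-\delta, \ldots, -n\delta$, and $\delta > 0$ because the trace is negative. This contradicts (c).
\end{proof}

\subsection{Proof of Proposition \ref{prop:nonlinear}} \label{sec:proofnonlinear}
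The shape of a unit is seen in the directions $\theta$ that do not push it into saturation. We use the notation of Section \ref{sec:tail}.

\begin{lemma} \label{lem:ratio}
Let $w \neq 0$ and $\theta^T \Sigma w = 0$, and put $n_s(\cI) = \E_s [ e^{s \theta^T Y_0} 1(w^T X_0 \in \cI) ]$. For any non-empty bounded open intervals $\cI_0 \subseteq \cI$ we have, as $s \to \infty$,
\[
n_s(\cI_0) \geq e^{-Ks} \qquad \text{and} \qquad n_s(\cI) \leq e^{o(s)} n_s(\cI_0).
\]
\end{lemma}

\begin{proof}
Fix a small $\varepsilon > 0$ and put
\[
\xi = w^T e^{\varepsilon M} (\bar Z_{-\varepsilon} + Y_{-\varepsilon}), \qquad
\eta = \theta^T e^{\varepsilon M} Y_{-\varepsilon}, \qquad
\zeta = w^T (\bar Z_0 - e^{\varepsilon M} \bar Z_{-\varepsilon}) .
\]
Since $w^T Z_0 = w^T \bar Z_0$, \eqref{eq:decomp} gives $|w^T X_0 - \xi - \zeta| \leq K \varepsilon$ and $|\theta^T Y_0 - \eta| \leq K \varepsilon$, with $K$ independent of $s$ and $\varepsilon$. The density of $Q_s$ factorizes into a function of $Z_{-\varepsilon}$ and a function of $Z_0 - e^{\varepsilon M} Z_{-\varepsilon}$. Under $Q_s$, the variable $\zeta$ is therefore independent of $(\xi, \eta)$. Its law is a centered non-degenerate Gaussian that does not depend on $s$.

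Let $q_+(u)$ be the probability that $u + \zeta$ lies in $\cI$ enlarged by $K \varepsilon$, and $q_-(u)$ the probability that it lies in $\cI_0$ shrunk by $K \varepsilon$. Then
\[
n_s(\cI) \leq e^{K \varepsilon s} \E_s[e^{s \eta} q_+(\xi)], \qquad
n_s(\cI_0) \geq e^{-K \varepsilon s} \E_s[e^{s \eta} q_-(\xi)] .
\]
As $\eta$ is bounded and the laws of $\xi$ are tight, the first claim follows. With constants depending on $\varepsilon$, we have $q_+(u) \leq \exp(K s^{2/3}) q_-(u)$ for $|u| \leq s^{2/3}$, and $q_+(u) \leq \exp(-c s^{4/3})$ otherwise. The second range is negligible by the first claim. So $\limsup s^{-1} \log (n_s(\cI) / n_s(\cI_0)) = O(\varepsilon)$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonlinear}]
By rescaling arguments and adding zero units, we can write $f$ and $\tilde f$ with the same $w_1, \ldots, w_m$. The gradients of a function in $\cH$ can be prescribed freely at the pairwise non-parallel points $\sigma_k$. Hence Corollary \ref{cor:T} and \eqref{eq:linear} give $\tilde b_k = b_k$ for $k = 0, \ldots, m$. After moving constants between units,
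\[
h(x) = \tilde f(x) - f(x) = \sum_k h_k(w_k^T x) \qquad \text{with } h_k(\pm \infty) = 0 .
\]
Subtracting the two stationarity equations gives
\begin{equation} \label{eq:div}
\E\big[ h(X_0)^T \nabla \varphi(X_0) \big] = 0
\end{equation}
for $\varphi \in C_c^\infty(\R^d)$. All exponential moments of $X_0$ are finite, so \eqref{eq:div} extends to $C^1$-functions for which $\varphi$ and $\nabla \varphi$ grow at most exponentially.

Fix $k$, and let $\theta$ satisfy $\theta^T \sigma_k = 0$ and $\theta^T \sigma_l \neq 0$ for $l \neq k$. We claim that $\theta^T h_k = 0$. If not, then after a change of sign of $\theta$ we have $\theta^T h_k \geq 2 \kappa > 0$ on a bounded open interval $\cI$. Let $\psi \in C_c^\infty(\cI)$ take values in $[0,1]$ and equal $1$ on an open interval $\cI_0$. For $\varphi(x) = e^{s \theta^T x} \psi(w_k^T x)^N$, equation \eqref{eq:div} reads
\[
\E_s \Big[ e^{s \theta^T Y_0} \psi^{N-1} \big( s \, \psi \, \theta^T h(X_0) + N \psi' \, w_k^T h(X_0) \big) \Big] = 0,
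\]
with $\psi$ and $\psi'$ evaluated at $w_k^T X_0$. Take $N = \lfloor \varepsilon s \rfloor$, with $\varepsilon > 0$ so small that $N |\psi' w_k^T h| \leq \kappa s / 2$ everywhere. By \eqref{eq:shift}, outside an event of $Q_s$-probability $O(e^{-cs^2})$ the units $l \neq k$ contribute at most $\kappa$ in absolute value to $\theta^T h(X_0)$. Outside this event, the factor multiplying $e^{s \theta^T Y_0}$ is at least
\[
\kappa s \, \psi^{N-1} \big(\psi - \tfrac12\big) \geq \tfrac12 \kappa s \, \big( 1_{\cI_0} - 2^{1-N} 1_{\cI} \big) .
\]
It follows that $n_s(\cI_0) \leq 2^{1-N} n_s(\cI) + O(e^{-cs^2})$, which contradicts Lemma \ref{lem:ratio}.

The vectors $\theta$ just considered are dense in $\sigma_k^\perp$. So $h_k = \Psi_k' \sigma_k$ for a scalar function $\Psi_k$, and $h = \Sigma \nabla \Psi$ with $\Psi(x) = \sum_k \Psi_k(w_k^T x)$. Taking $\varphi = \Psi$ in \eqref{eq:div} gives $\E[h(X_0)^T \Sigma^{-1} h(X_0)] = 0$. Since $h$ is continuous and $X_0$ has a positive density, $h = 0$.
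\end{proof}

\section{Hidden variables} \label{sec:hidden}

We now observe only $P X_0$, where $3 \leq p < d$ and $d$ is unknown. Two further ambiguities are unavoidable. We can always add irrelevant hidden variables. We can also replace $X_t$ by $S X_t$, where $S$ is invertible with $PS = P$, which replaces $M$ by $S M S^{-1}$. We show that generically the dimension cannot be lowered, and that in dimension $d$ there is no other ambiguity in $M$.

\begin{definition}
The matrix $M$ is \emph{regular} if its $d$ eigenvalues are linearly independent over $\Q$, and $Pv \neq 0$ for every eigenvector $v \in \C^d$. Unit $k$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] $V_k = \R^d$;
\item[(R2)] $b_k \notin \spn_{\C}(\sigma_k, M \sigma_k, v)$ for every eigenvector $v$ of $M$;
\item[(R3)] no $\sigma_l$ with $l \neq k$ is parallel to $e^{\tau M} \sigma_k$ for any $\tau \in \R$.
\end{enumerate}
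\end{definition}

If $M$ is regular, then $P e^{tM} x = 0$ for all $t$ only if $x = 0$. In particular the model is visible.

\begin{rem}
For any fixed $f$ and Lebesgue-almost all $(M, C)$, the matrix $M$ and all units with $b_k \neq 0$ are regular. To see this, use $(M, \Sigma)$ as coordinates. Almost every $M$ is regular and gives $b_k$ non-zero coordinates in an eigenbasis. For such an $M$, and since $d \geq 4$, conditions (R1) and (R2) exclude only a proper algebraic set of vectors $\sigma_k = \Sigma w_k$. Given $\sigma_k$, each other $\sigma_l$ varies in an affine hyperplane, while (R3) excludes a set of dimension at most two.
\end{rem}

\begin{theorem} \label{thm:hidden}
Let $(M, C, f)$ be a saturating model on $\R^d$ in which $M$ and at least one unit are regular. Let $(\tilde M, \tilde C, \tilde f)$ be any visible saturating model of dimension $\tilde d \leq d$ whose first $p \geq 3$ coordinates have the same steady-state distribution.
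\begin{enumerate}
\item[(i)] Then $\tilde d = d$, and $\tilde M = r S M S^{-1}$ for some $r > 0$ and some invertible real matrix $S$ with $PS = P$.
\item[(ii)] Suppose in addition that both models have the directions $w_j = e_j$, $j \in J$, for a set $J \subseteq [p]$, and that all units of the first model are regular. Then, for $j \in J$ and all $t$,
\[
P e^{t \tilde M} \tilde \Sigma e_j = P e^{rtM} \Sigma e_j \qquad \text{and} \qquad
P e^{t \tilde M} \tilde b_j = r P e^{rtM} b_j .
\]
\end{enumerate}
\end{theorem}

In (i) the saturating units may act entirely among the hidden variables. The conclusion gives all $d$ eigenvalues of $M$ up to a common factor. It also determines which observed nodes have no hidden parent in $M$, and their rows of $M$ up to the same factor, since these rows are unchanged by $S$. Part (ii) with $J = [p]$ recovers the whole autocovariance function $P e^{tM} \Sigma P^T$ of the linear process $P Z_t$, up to the unit of time, from a single cross-section of $P X_t$.

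\subsection{Proof of Theorem \ref{thm:hidden}}
The tail functional records projective curves, but not their time parametrization. We recover the parametrization from the following theorem of \citet{ax1971}. If $y_1, \ldots, y_n$ are analytic germs in one variable that are linearly independent over $\Q$ modulo constants, then the field $\C(y_1, \ldots, y_n, e^{y_1}, \ldots, e^{y_n})$ has transcendence degree at least $n + 1$ over $\C$. We also treat exponential sums as Laurent polynomials, following \citet{ritt1927}.

\begin{lemma} \label{lem:rigid}
Let $\Gamma(t) = \sum_{l=1}^d u_l e^{\lambda_l t}$ be real-valued, where $\lambda_1, \ldots, \lambda_d$ are linearly independent over $\Q$ and the $u_l$ are non-zero and span $\C^p$, $p \geq 3$. Let $G(s) = B e^{sA} x$ for a real square matrix $A$ of size at most $d$ and real $B$ and $x$. Suppose that $G(s(t))$ is a non-zero multiple of $\Gamma(t)$ on an interval, for a non-constant real-analytic function $s(t)$. Then $s(t) = \alpha t + \tau$, and
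\[
G(\alpha t + \tau) = \rho \, e^{\varepsilon t} \, \Gamma(t), \qquad t \in \R,
\]
for real constants $\rho \neq 0$ and $\varepsilon$.
\end{lemma}

\begin{proof}
Let $\nu_1, \ldots, \nu_q$ be a basis of the additive group generated by the eigenvalues of $A$. Consider the fields of meromorphic germs
\[
F_1 = \C(t, e^{\lambda_1 t}, \ldots, e^{\lambda_d t}), \qquad F_2 = \C(s(t), e^{\nu_1 s(t)}, \ldots, e^{\nu_q s(t)}) .
\]
The functions $e^{\lambda_l t}$ are algebraically independent, and the coordinates of $\Gamma$ are independent linear forms in them. So $\Gamma_2 / \Gamma_1$ and $\Gamma_3 / \Gamma_1$ are algebraically independent. Both lie in $F_1 \cap F_2$, so the field generated by $F_1$ and $F_2$ has transcendence degree at most $(d + 1) + (q + 1) - 2 = d + q$. If $s$ were not affine, the $d + q$ functions $\lambda_l t$ and $\nu_i s(t)$ would be linearly independent over $\Q$ modulo constants, contradicting Ax's theorem. Thus $s(t) = \alpha t + \tau$.

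The function $\hat G(t) = G(\alpha t + \tau)$ is an exponential polynomial with at most $d$ frequencies, counted with multiplicity. Extend $\lambda_1, \ldots, \lambda_d$ to a basis $\lambda_1, \ldots, \lambda_n$ of the $\Q$-span of the frequencies of $\Gamma$ and $\hat G$. For a suitable integer $N$, and with $y_i = e^{\lambda_i t / N}$, all coordinates of $\Gamma$ and $\hat G$ lie in the factorial ring $\mathcal{R} = \C[t, y_1^{\pm 1}, \ldots, y_n^{\pm 1}]$. After relabeling and a linear change of coordinates in $\C^p$, we may assume $u_1 = e_1$ and $u_2 = e_2$. Then $\Gamma_1$ is a monic polynomial in $y_1$ and $\Gamma_2$ is free of $y_1$, so they are coprime. The identities $\Gamma_1 \hat G_i = \Gamma_i \hat G_1$ now give $\hat G = R \, \Gamma$ for a non-zero $R \in \mathcal{R}$.

For a real-valued $\Q$-linear functional $\omega$ on the frequencies, let $\mathrm{in}_\omega$ select the terms whose frequency maximizes $\omega$. Then $\mathrm{in}_\omega(\hat G) = \mathrm{in}_\omega(R) \, \mathrm{in}_\omega(\Gamma)$. For each $l \leq d$ choose an injective $\omega_l$ that is larger at $\lambda_l$ than at the other frequencies of $\Gamma$, and write $\mathrm{in}_{\omega_l}(R) = \rho_l(t) e^{\varepsilon_l t}$. Then $\hat G$ contains the term $\rho_l(t) u_l e^{(\varepsilon_l + \lambda_l) t}$. These $d$ frequencies are distinct, because $\omega_l(\varepsilon_i + \lambda_i) < \omega_l(\varepsilon_l + \lambda_l)$ for $i \neq l$. Hence $\hat G$ has no other terms, and the $\rho_l$ are constants.

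If $u_i$ and $u_l$ are not parallel, choose $\omega$ to be maximal, among the frequencies of $\Gamma$, exactly at $\lambda_i$ and $\lambda_l$. Then
\[
\mathrm{in}_\omega(\hat G) = \mathrm{in}_\omega(R) \, (u_i e^{\lambda_i t} + u_l e^{\lambda_l t})
\]
can only involve the terms $i$ and $l$ of $\hat G$. Comparing the coefficients of $u_i$ and $u_l$ gives $\rho_i e^{\varepsilon_i t} = \mathrm{in}_\omega(R) = \rho_l e^{\varepsilon_l t}$. Not all the $u_l$ are parallel, so all pairs $(\rho_l, \varepsilon_l)$ coincide. They are real since $G$ and $\Gamma$ are real in the original coordinates.
\end{proof}

Fix a regular unit $k$, and write $\sigma = \sigma_k$, $b = b_k$ and $\Gamma = P \gamma_k$. Let $\Lambda = \{\lambda_1, \ldots, \lambda_d\}$ be the spectrum of $M$. By (R1) we can scale the eigenvectors so that $\sigma = v_1 + \cdots + v_d$. Then $\Gamma$ is as in Lemma \ref{lem:rigid}, with $u_l = P v_l$. For $x = \sum_l x_l v_l$, the Cauchy--Binet formula gives
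\begin{equation} \label{eq:wedge}
\begin{split}
F_x(t) & := \Gamma(t) \wedge \Gamma'(t) \wedge P e^{tM} x \\
& \phantom{:}= \sum_{i < j < l} \det \begin{pmatrix} 1 & 1 & 1 \\ \lambda_i & \lambda_j & \lambda_l \\ x_i & x_j & x_l \end{pmatrix}
u_i \wedge u_j \wedge u_l \; e^{(\lambda_i + \lambda_j + \lambda_l) t},
\end{split}
\end{equation}
where the frequencies are distinct.

\begin{lemma} \label{lem:wedge}
Let $L \subseteq [d]$ be such that the $u_l$, $l \in L$, span a space of dimension at least three. If all terms of \eqref{eq:wedge} with $i, j, l \in L$ vanish, then $x$ lies in the span of $\sigma$, $M \sigma$ and the $v_l$ with $l \notin L$.
\end{lemma}

\begin{proof}
Choose three indices in $L$ with linearly independent vectors $u_l$. The three points $(\lambda_l, x_l)$ lie on a line in $\C^2$. Any other $u_l$ with $l \in L$ is non-zero, so it forms an independent triple with two of the three, and its point lies on the same line. Thus $x_l$ is an affine function of $\lambda_l$ on $L$.
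\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hidden}]
We use $P$ for the selection of the first $p$ coordinates in both models. By Corollary \ref{cor:T}, $T = \tilde T$ and $P \Sigma P^T = P \tilde \Sigma P^T$.

\emph{Step 1: Matches.} Let $G$ be one of the curves $P \gamma_l$ or $P \tilde \gamma_l$. A \emph{match} for its unit is an identity $G(\alpha t + \tau) = \rho e^{\varepsilon t} \Gamma(t)$ with real constants and $\alpha \rho \neq 0$. If there is a match, the model of that unit has dimension $d$, and its drift matrix has the spectrum $(\Lambda + \varepsilon)/\alpha$.

The identity is the only map $x \mapsto a x + a'$ with real coefficients that preserves $\Lambda$. Indeed, any other would be a reflection, whose two or more orbits on $\Lambda$ would give a rational relation. Thus all matches within one model share the same $(\alpha, \varepsilon)$, which is $(1, 0)$ for the first model.

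A unit has at most one match. Otherwise $\Gamma(t + \tau_0) = q \Gamma(t)$ for some $\tau_0 \neq 0$, and $\lambda_1 - \lambda_2$ and $\lambda_1 - \lambda_3$ would be commensurable. In the first model, a match for unit $l$ implies $e^{\tau M} \sigma_l = \rho \sigma$. By (R3), the only match there is the trivial one for unit $k$. We denote the constants of a match for unit $l$ of the second model by $\tau_l$ and $\rho_l$.

\emph{Step 2: Localization.} Every open interval contains an open interval $\cI$ with the following properties. It contains neither $0$ nor any $-\tau_l / \alpha$. There are analytic coordinates $(t, z) \in \cI \times \mathbb{B}$ on an open set $U \subseteq \R\mathbb{P}^{p-1}$, with $\mathbb{B}$ a ball in $\R^{p-2}$, in which $[\Gamma(t)] = (t, 0)$. Finally, no curve $[G]$ that is constant lies on the arc $\{z = 0\}$.

Let $g_0 \in \cH$ have compact support in $U$, and let $\chi \in C_c^\infty(\R^{p-2})$ equal $1$ near $0$. The gradients of $g_N = g_0 \, z_i \, \chi(Nz)$ are uniformly bounded. As $N \to \infty$ they converge to $g_0 \nabla z_i$ on the arc and to $0$ elsewhere. So only the times at which a curve $[G]$ lies on the arc contribute to the limit of the equation $T(g_N) = \tilde T(g_N)$.

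On a maximal time interval that $[G]$ spends in $U$, the analytic function $z([G])$ has countably many zeros or vanishes identically. In the latter case Lemma \ref{lem:rigid} gives a match. Up to a null set, the contributing times are thus $(\alpha \cI + \tau) \cap (0, \infty)$ for a unit with a match, and there are none for the other units. Since $g_0$ and $i$ are arbitrary, we obtain for $t \in \cI$
\begin{equation} \label{eq:normal}
1(t > 0) \, P e^{tM} b - \sum_{l : \, \alpha t + \tau_l > 0} |\alpha| \sign(\rho_l) \, P \tilde \beta_l(\alpha t + \tau_l) \in \spn\big(\Gamma(t), \Gamma'(t)\big),
\end{equation}
where the sum is over the units of the second model that have a match.

\emph{Step 3: Part} (i). Take $\cI \subseteq (0, \infty)$. By (R2) and Lemma \ref{lem:wedge}, $F_b \neq 0$, so the sum in \eqref{eq:normal} is not empty. Hence some unit $l$ of the second model has a match, and $\tilde d = d$. Decompose $\rho_l^{-1} e^{\tau_l \tilde M} \tilde \sigma_l$ into eigenvectors $\tilde v_i$ of $\alpha \tilde M$ with eigenvalues $\lambda_i + \varepsilon$. The match says that $P \tilde v_i = u_i$. The matrix $S$ defined by $S v_i = \tilde v_i$ is therefore invertible, and
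\[
PS = P, \qquad \alpha \tilde M = S (M + \varepsilon I) S^{-1} .
\]
It is real, because it maps the spanning vectors $e^{tM} \sigma$ to real vectors.

Now \eqref{eq:normal} gives $F_b(t) = e^{\varepsilon t} F_x(t)$ for some vector $x$. Suppose that $\varepsilon \neq 0$. It is a difference of two frequencies in \eqref{eq:wedge}, so some $\lambda_i$ has coefficient $+1$ in $\varepsilon$. Then every non-zero term of $F_b$ involves the index $i$, and no non-zero term of $F_x$ does. Since $F_x \neq 0$, the vectors $u_j$ with $j \neq i$ span at least three dimensions. Lemma \ref{lem:wedge} gives $b \in \spn_{\C}(\sigma, M \sigma, v_i)$, contradicting (R2). So $\varepsilon = 0$, and $r = 1/\alpha$ is positive by stability.

\emph{Step 4: Part} (ii). The spectra determine $r$, and then $P e^{t \tilde M} S = P e^{rtM}$ determines $S$. So $r$ and $S$ are the same for all units. We rescale the second model to make $r = 1$.

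Fix $j \in J$ and use the steps above with $k = j$. A match for unit $l$ of the second model now means $e^{\tau_l \tilde M} \tilde \sigma_l = \rho_l S \sigma_j$. The left-hand side of \eqref{eq:normal} has the form $P e^{tM} x$, and $x \in \spn(\sigma_j, M \sigma_j)$ by Lemma \ref{lem:wedge}. Apply this to intervals sufficiently close to $0$ on the right and on the left, and subtract. This gives
\[
b_j - \sum_{l : \, \tau_l = 0} \sign(\rho_l) \, S^{-1} \tilde b_l \in \spn(\sigma_j, M \sigma_j) .
\]
By (R2) the sum is not empty. If $\tau_l = 0$, then $P \tilde \Sigma e_l = \rho_l P \Sigma e_j$. Both $P \tilde \Sigma e_l$ and $P \Sigma e_j$ are columns of the positive definite matrix $P \Sigma P^T$, so $l = j$ and $\rho_l = 1$. Thus $\tilde \sigma_j = S \sigma_j$, which proves the first identity in (ii). Moreover, $b_j - S^{-1} \tilde b_j = \kappa_j \sigma_j + \kappa_j' M \sigma_j$ for real numbers $\kappa_j$ and $\kappa_j'$.

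By \eqref{eq:euler}, for all $g \in \cH$,
\[
0 = T(g) - \tilde T(g) = \sum_{j \in J} \Big( \kappa_j \int_0^\infty g(P \gamma_j(t)) \dd t - \kappa_j' \, g(P \sigma_j) \Big) .
\]
This is an identity between finite measures on $\R\mathbb{P}^{p-1}$. The integrals define non-zero measures without atoms. They are mutually singular, because Steps 1 and 2 show that each curve $[P \gamma_j]$ spends a null set of times on any other. The remaining terms are atoms at the distinct points $[P \sigma_j]$. So all $\kappa_j$ and $\kappa_j'$ vanish, and $\tilde b_j = S b_j$.
\end{proof}

\section{Concluding remarks}

In a linear model, a cross-section retains only the sum over treks at lag zero. With a saturating edge out of node $j$, it also retains the projective curve traced by the lagged covariances $e^{tM} \Sigma e_j$. The treks ending in $j$ then decide which part of the network can be recovered. There is a parallel with linear models driven by jumps, where the L\'evy measure of the steady state is spread along orbits of $e^{tM}$ \citep{sato1984}. Here the noise is Gaussian, and the orbits are marked by the switching of the units.

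The results have limits. The method needs a unit with different limits at $\pm \infty$, and it does not use nonlinear terms that vanish at infinity. Theorem \ref{thm:main} gives a sufficient condition at a given parameter value, and we do not know whether the exclusion of resonant spectra is necessary. With hidden variables we compare only models of no larger dimension, and we make no claim about $C$ or the shapes of the units. Finally, these are statements about distributions. The estimator after Corollary \ref{cor:moments} must deteriorate as the nonlinear terms tend to zero, and its sample size requirements remain to be studied.

\end{document}
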